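\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\df}{\overset{def}{=}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\vl}{\underline{v}}
\newcommand{\vu}{\overline{v}}

\title{Dynamics--Decoupling Control with Near--Minimal Braking\\
for Strings of Heterogeneous Nonlinear Agents on a Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a string of heterogeneous nonlinear agents with known models, moving on a line. Each agent measures its own speed and its motion relative to its predecessor, whose control action it receives. From these signals, Sab\u{a}u, Mor\u{a}rescu, Bu\c{s}oniu and Jadbabaie obtained collision avoidance, velocity matching and prescribed spacings by decoupling the links. We show that exact decoupling can force accelerations proportional to the length of the string, and we remove this factor with an explicit law that uses the same signals and a common clock. Suppose that the initial state is collision free, that the initial speeds lie in a prescribed band, and that the leader's speed is a first order response to an arbitrary command in that band. Then the law avoids collisions, keeps the speeds in the band and limits forward acceleration to a design constant $W$. The peak braking of each agent is at most $14W$ plus four times its peak braking in \emph{any} collision free motion with that limit, however it is computed. If the leader's command eventually stays away from the ends of the band, the spacings converge exponentially. The worst case settling time is then optimal up to an additive term that depends neither on the number of agents nor on the initial state.
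\end{abstract}

\section{Introduction}

Strings of autonomous agents are the basic model for road platoons and other convoys. A controller for a string has to prevent collisions, match the velocities and establish prescribed distances. It should do so from local information, and with actuators that need not be made stronger when the string is made longer.

In cooperative adaptive cruise control, each agent transmits its control action to its follower \cite{Ploeg}. Sab\u{a}u, Mor\u{a}rescu, Bu\c{s}oniu and Jadbabaie \cite{SMBJ} combined this feedforward with artificial potentials. Their main result \cite[Theorem~IV.1]{SMBJ} gives a Lyapunov function for each link, and from it collision avoidance, velocity matching and convergence of the spacings. It assumes a global Lipschitz--like condition on the dynamics and a leader whose speed is eventually constant. The estimates concern relative variables. The input of an agent contains the sum of all the local corrections made ahead of it, and the theorem gives no bound on this sum that is uniform in the number of agents. For linear platoons, such growth of inputs and speeds is the peaking phenomenon of \cite{Peaking}, where it is avoided by generating suitable reference trajectories.

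Later work has strengthened the guarantees in several directions. Prescribed performance control \cite{Verginis} and funnel control \cite{BB} keep the distances in a given corridor without knowledge of the model, and input constraints are treated in \cite{TBB}. Singular interactions give collision avoidance and pattern formation in \cite{CKP}, with estimates that depend on the number of agents. The nonlinear cruise controllers of \cite{KTP,TSB} enforce bounds on speed and acceleration on certain invariant sets, with a spacing that grows with the speed. A dynamic headway is used for transient safety in \cite{Barkai}. The classical way to respect a braking limit is to compare the stopping distances of consecutive vehicles \cite{LGS,RSS}.

These results give conditions on the initial state under which a particular controller is safe. We know of no controller based on the predecessor's signals alone whose braking has been shown, for all initial states and all lengths, to be within an absolute factor of what a centralized controller needs.

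\subsection{Motivation and Scope of Work}

The braking that an agent needs is not a local quantity. If each of $k$ consecutive links has free length $g$ and closes at speed $\Delta$, then one link calls for a relative deceleration of $\Delta^2/(2g)$, but the $k$ links together call for $k$ times as much. In this case the local corrections have to be added. If the closing links are separated by long gaps, adding the corrections wastes a factor of order $k$. An agent that sees only its predecessor must act correctly in both cases, and in mixtures of them at many scales.

We solve this problem for motion along a roadway, which is the setting formulated in \cite[Section~II]{SMBJ}. Vector valued positions, which the analysis in \cite{SMBJ} also admits, are not treated. As in \cite{SMBJ}, models and measurements are exact. In addition to the data used there, our agents share a speed band, a time constant and the instant at which the controller is switched on.

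\subsection{Contributions of the Paper}

Our law takes the smaller of two commands of the feedforward type used in \cite{SMBJ}. One is a saturated tracking command. The other is a safety command with gains $3/t$ and $1/t^2$, which are frozen after a start-up period. Under Assumptions~\ref{a:init} and~\ref{a:lead} on the initial state and the leader, we obtain the following results.

\begin{enumerate}
\item Prescribed safety distances and speed limits hold at all times. No relation between the initial gaps and the initial closing speeds is required, and the nonlinearities need only be continuous.
\item The braking of agent $k$ is at most $4D_k+10W$. Here $W$ is the limit on forward acceleration and $D_k$ is an explicit function of the initial state. Every collision free motion with that limit needs at least $D_k-W$. The factor $4$ cannot be replaced by $6/5$, even under centralized control.
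\item If the leader eventually keeps a margin from the speed limits, the links become exactly decoupled in finite time and converge exponentially. The worst case settling time is optimal up to an additive term independent of the length and of the initial state.
\item Every collision avoiding controller that decouples the links exactly at all times loses a factor proportional to the length. This includes the law of \cite{SMBJ} for affine dynamics, with any admissible gains and smooth potentials.
\item With one more message per link, sent at the start, any feasible list of individual braking limits is met up to an additive $3W$, with forward accelerations at most $2W$.
\end{enumerate}

Several ingredients are known. Enforcing a second order inequality on a gap by taking a minimum is the method of nonovershooting control and of exponential barrier functions \cite{KB,NS}. Time-varying barrier gains appear in \cite{Abel}, where they increase towards a terminal time. The recursion in Lemma~\ref{l:min} is of the kind introduced by Lindley for queues \cite{Lindley}. Planning each trajectory as close as possible to the one ahead, as in Section~\ref{s:plan}, is the idea of the shooting method of \cite{ZLM}. The main new step is Lemma~\ref{l:euler}. It reduces the motion of each agent, up to an error independent of the length, to one scalar linear equation driven by the initial data.

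\subsection{Paper Organization}

Section~II states the problem. Section~III presents the controller and the structure of the closed loop. Section~IV contains the main theorem and the lower bounds. Section~V treats the additional message and communication delays, and Section~VI gives an example.

\section{General Framework and Problem Statement}

We write $c_+\df\max\{c,0\}$. Velocities are locally absolutely continuous, and statements about accelerations hold for almost every $t$. Two elementary facts will be used.

\noindent{\bf (F1)} The minimum or maximum of finitely many absolutely continuous functions is absolutely continuous. At almost every time, its derivative equals that of every function attaining it.

\noindent{\bf (F2)} Let $\mathcal F:\mathbb R^2\to\mathbb R^2$ be Lipschitz, with each component nondecreasing in the other variable. If $\dot w\le \mathcal F(w)$, $\dot{\bar w}\ge \mathcal F(\bar w)$ and initially $w\le\bar w$, componentwise, then $w\le\bar w$ at all later times. This follows from Gronwall's inequality for the sum of the positive parts of the components of $w-\bar w$.

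\subsection{The String Formation with Speed Limits}

The agents are indexed by $0\le k\le n$, and agent $0$ is the leader. Their scalar positions and speeds obey
\begin{equation}\label{plant}
\dot y_k=v_k,\qquad \dot v_k=a_k\df f_k(v_k)+u_k,
\end{equation}
where each $f_k$ is continuous. For $k\ge1$ let
\[
z_k\df y_{k-1}-y_k,\qquad z_k^v\df v_{k-1}-v_k .
\]
Link $k$ has a safety distance $\eta_k\ge0$ and a desired distance $\delta_k>\eta_k$. A motion is \emph{collision free} if $z_k(t)\ge\eta_k$ for all $k$ and $t$. We put
\[
g_k\df z_k-\eta_k,\qquad x_k\df y_k+\sum_{j=1}^k\eta_j,\qquad
\tilde y_k\df y_k-y_0+\sum_{j=1}^k\delta_j .
\]
Thus $g_k=x_{k-1}-x_k$, and $\tilde y_k$ is the displacement of agent $k$ from its place in the formation.

The design parameters are a speed band $I=[\vl,\vu]$ and a time constant $\theta>0$. They determine
\begin{equation}\label{param}
V\df\vu-\vl>0,\qquad W\df V/\theta,\qquad T\df3\theta .
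\end{equation}
We call $r_k\df v_k+\theta a_k$ the \emph{speed command} of agent $k$, since $\theta\dot v_k=r_k-v_k$.

\begin{assumption}\label{a:init}
The initial state satisfies $z_k(0)>\eta_k$ for $1\le k\le n$ and $v_k(0)\in I$ for $0\le k\le n$.
\end{assumption}

\begin{assumption}\label{a:lead}
The leader's command $r_0$ is a measurable function with values in $I$.
\end{assumption}

The command $r_0$ is otherwise arbitrary and is not known in advance. Every leader with bounded speed and acceleration satisfies Assumption~\ref{a:lead} for a wide enough band.

\begin{defn}
The \emph{braking demand} and the \emph{initial offset} at agent $k\ge1$ are
\begin{equation}\label{DE}
D_k\df\max_{0\le j<k}\frac{\big(v_k(0)-v_j(0)\big)_+^2}{2\big(x_j(0)-x_k(0)\big)},
\qquad E_k\df\max_{1\le j\le k}|\tilde y_j(0)| .
\end{equation}
\end{defn}

Both quantities involve all the agents ahead of $k$. Neither is known to the controller.

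\section{The Distributed Control Architecture}

The law of \cite{SMBJ}, with a gain $\beta_k$ and a potential $\Phi_k$, is
\begin{equation}\label{old}
u_k=u_{k-1}+\beta_kz_k^v+\Phi_k'(z_k)-f_k(v_k)+f_{k-1}(v_k).
\end{equation}
The data that it uses also give agent $k$ the values of
\[
v_{k-1}=v_k+z_k^v,\qquad a_{k-1}=u_{k-1}+f_{k-1}(v_{k-1}),\qquad r_{k-1}=v_{k-1}+\theta a_{k-1}.
\]
Let $\tau(t)\df\min\{t,T\}$, and let $\sat$ be the nearest point projection onto $I$. For $t>0$ and $k\ge 1$ we apply
\begin{equation}\label{law}
\boxed{\;u_k=-f_k(v_k)+\min\{\nu_k,\,s_k\}\;}
\end{equation}
where the tracking command and the safety command are
\begin{align}
\nu_k&\df\frac1\theta\Big[\sat\Big(r_{k-1}+\frac{z_k-\delta_k}{3T}\Big)-v_k\Big],\label{nu}\\
s_k&\df a_{k-1}+\frac{3z_k^v}{\tau}+\frac{z_k-\eta_k}{\tau^2}.\label{s}
\end{align}
The law does not involve $n$, and it is time invariant for $t\ge T$. When the tracking command is selected and is not saturated, the link obeys the decoupled equation
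\begin{equation}\label{dec}
T^2\ddot z_k+3T\dot z_k+z_k-\delta_k=0 .
\end{equation}

\subsection{The Structure of the Closed Loop}

We first check that the large gains near $t=0$ cause no difficulty, and we solve the recursion along the string. Put
\[
\nu_0\df a_0,\qquad q_j\df x_j+3\tau v_j .
\]

\begin{lem}\label{l:min}
Let $a_0$ be measurable and locally bounded, and let $g_k(0)>0$ for all $k$. Then the closed loop has a unique solution on $[0,\infty)$, and
\begin{equation}\label{min}
a_k=\min_{0\le j\le k}\Big\{\nu_j+\frac{q_j-q_k}{\tau^2}\Big\},\qquad 0\le k\le n .
\end{equation}
\end{lem}

\begin{IEEEproof}
Along any continuous state trajectory, $3z_k^v/t+g_k/t^2\to+\infty$ as $t\downarrow0$. If $a_{k-1}$ is bounded near $0$, then so is $\nu_k$, and $s_k>\nu_k$ near $0$. By induction on $k$, every solution agrees near $0$ with the solution of the Lipschitz system $a_k=\nu_k$, $1\le k\le n$. For the same reason, that solution solves the closed loop near $0$. On each interval $[\epsilon,\infty)$ with $\epsilon>0$, the right hand side is globally Lipschitz in the state, and measurable and locally bounded in time. This gives global existence and uniqueness.

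Since $s_k=a_{k-1}+(q_{k-1}-q_k)/\tau^2$, the law reads
\[
a_k+q_k/\tau^2=\min\{\nu_k+q_k/\tau^2,\;a_{k-1}+q_{k-1}/\tau^2\}.
\]
Induction on $k$ gives \eqref{min}.
\end{IEEEproof}

Formula \eqref{min} says that each agent responds to the most restrictive agent ahead of it, although it sees only its predecessor. Hard braking could still build up if that agent were braking hard itself. The next lemma excludes this.

\begin{lem}\label{l:euler}
Suppose that $g_j>0$ for $1\le j\le k$ and $|\nu_j|\le W$ for $0\le j\le k$ on $[0,T]$. Define
\begin{align*}
\xi(t)&\df x_k(t)-x_k(0)-tv_k(0),\\
\psi(S)&\df\max_{0\le j\le k}\big\{S\big(v_k(0)-v_j(0)\big)-\big(x_j(0)-x_k(0)\big)\big\}.
\end{align*}
Then on $(0,T]$
\begin{equation}\label{euler}
t^2\ddot\xi+3t\dot\xi+\xi=-\psi(4t)+t^2\varepsilon(t),\qquad |\varepsilon(t)|\le\tfrac92W .
\end{equation}
\end{lem}

\begin{IEEEproof}
For $S>0$, consider the rearmost of the positions extrapolated to time $S$:
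\[
\varphi(t,S)\df\min_{0\le j\le k}\{x_j(t)+(S-t)v_j(t)\},\qquad 0\le t\le\min\{T,S/4\}.
\]
Let $j$ attain this minimum at a time $t>0$, and let $i\le j$. The affine function
\[
s\longmapsto x_i(t)-x_j(t)+s\big(v_i(t)-v_j(t)\big)
\]
is nonnegative at $s=0$, because the agents are ordered. It is nonnegative at $s=S-t$ by the choice of $j$. As $0\le3t\le S-t$, it is also nonnegative at $s=3t$, which means that $q_i\ge q_j$. Formula \eqref{min} for agent $j$ now gives $a_j\ge-W$. We also have $a_j\le\nu_j\le W$. Hence, by (F1),
\[
|\partial_t\varphi(t,S)|=(S-t)|a_j(t)|\le W(S-t).
\]
Fix $t\in(0,T]$, take $S=4t$, and integrate over $[0,t]$ with $S$ held fixed. This gives
\begin{equation}\label{env}
|\varphi(t,4t)-\varphi(0,4t)|\le\tfrac72Wt^2 .
\end{equation}
Next, $\varphi(t,4t)=\min_{j\le k}q_j(t)$, so \eqref{min} for agent $k$ gives
\begin{equation}\label{env2}
|t^2a_k+q_k-\varphi(t,4t)|\le Wt^2 .
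\end{equation}
Finally,
\[
q_k=\xi+3t\dot\xi+x_k(0)+4tv_k(0),\qquad
\varphi(0,4t)=x_k(0)+4tv_k(0)-\psi(4t).
\]
Combining these identities with \eqref{env} and \eqref{env2} proves \eqref{euler}.
\end{IEEEproof}

\section{Control Design with Near--Minimal Braking}

We can now state the main result. Its four parts concern collision avoidance, the speed limits, the braking, and the convergence of the formation.

\begin{theorem}\label{main}
Under Assumptions~\ref{a:init} and~\ref{a:lead}, the law \eqref{law} has the following properties for every $n$ and every $1\le k\le n$.

\noindent{\bf (A)} For all $t\ge0$,
\[
z_k(t)>\eta_k,\qquad z_k(t)-\eta_k+\tau(t)z_k^v(t)>0 .
\]

\noindent{\bf (B)} At all times $v_k\in I$ and $a_k\le W$. For $t\ge T$ also $a_k\ge-W$.

\noindent{\bf (C)} At all times
\begin{equation}\label{brake}
a_k\ge-\frac{32}{3e}\,D_k-10W,\qquad \frac{32}{3e}<3.93 .
\end{equation}
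In particular, $|u_k|\le4D_k+10W+\max_I|f_k|$.

\noindent{\bf (D)} Suppose in addition that, for some $\mu>0$ and $t_0\ge T$,
\begin{equation}\label{margin}
\vl+\mu\le r_0(t)\le\vu-\mu\qquad\text{for }t\ge t_0 .
\end{equation}
Put $t_k\df(E_k+3Vt_0)/\mu$. For $t\ge t_k$, each of the links $1,\dots,k$ obeys the decoupled equation \eqref{dec}, and
\begin{equation}\label{decay}
\max_{j\le k}|\tilde y_j(t)|\le2VT\,e^{-(t-t_k)/(3T)} .
\end{equation}
In particular, $z_k^v\to0$ and $z_k\to\delta_k$ exponentially.
\end{theorem}

\begin{IEEEproof}
{\bf (A)} Write $g=g_k$ and $H=g+\tau\dot g$. The inequality $a_k\le s_k$ is the same as $\tau^2\ddot g+3\tau\dot g+g\ge0$. Therefore
\begin{equation}\label{cone}
\tau\dot g=H-g,\qquad \tau\dot H\ge-(2-\dot\tau)H+(1-\dot\tau)g,
\end{equation}
where $\dot\tau\in\{0,1\}$. By continuity, $g$ and $H$ are positive on some interval $[0,\epsilon]$ with $0<\epsilon\le T$. After time $\epsilon$, and as long as both are positive, \eqref{cone} gives $\dot g\ge-g/\epsilon$ and $\dot H\ge-2H/\epsilon$. So neither can reach zero in finite time.

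{\bf (B)} By \eqref{nu} and Assumption~\ref{a:lead},
\begin{equation}\label{nub}
(\vl-v_j)/\theta\le\nu_j\le(\vu-v_j)/\theta,\qquad 0\le j\le n .
\end{equation}
As $a_j\le\nu_j$, it follows that $v_j\le\vu$. By (A), $x_j\ge x_i$ for $j\le i$. Hence \eqref{min} and \eqref{nub} give, for every agent $i$,
\begin{equation}\label{low}
a_i\ge\frac{\vl-v_i}{\theta}+\Big(\frac3\tau-\frac1\theta\Big)\min_{j\le i}(v_j-v_i).
\end{equation}
The last term vanishes when $i$ is a slowest agent. By (F1), the function $m=\min_iv_i$ satisfies $\theta\dot m\ge\vl-m$, so $m\ge\vl$. Thus all speeds lie in $I$, and \eqref{nub} gives $|\nu_j|\le W$ and $a_j\le W$. For $t\ge T$ we have $3/\tau=1/\theta$, so \eqref{low} gives $a_i\ge-W$ for every $i$.

{\bf (C)} By (B) it suffices to consider $0<t\le T$. By (A) and the bound $|\nu_j|\le W$, Lemma~\ref{l:euler} applies. Let $F$ be the right hand side of \eqref{euler}. The left hand side equals $(t(t\xi)')'$, so two integrations from $0$ give
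\[
(t\xi)'=\int_0^1F(\sigma t)\,d\sigma,\qquad \xi=\int_0^1\ln(1/\sigma)F(\sigma t)\,d\sigma .
\]
Since $t^2\ddot\xi=F-3(t\xi)'+2\xi$, we obtain
\begin{equation}\label{K}
t^2a_k(t)=(\mathcal KF)(t)\df F(t)-\int_0^1(3+2\ln\sigma)F(\sigma t)\,d\sigma .
\end{equation}
The operator $\mathcal K$ is linear, and we treat the two terms of $F$ separately. The term $t^2\varepsilon$ contributes, in absolute value, at most
\begin{equation}\label{pert}
\tfrac92Wt^2\Big(1+\int_0^1\big(3+2\ln(1/\sigma)\big)\sigma^2d\sigma\Big)
=\tfrac92Wt^2\big(1+1+\tfrac29\big)=10Wt^2 .
\end{equation}

The function $\psi$ is convex, piecewise affine and zero near $0$. So there are finitely many $c_i>0$ and $\gamma_i>0$ such that
\[
\psi(4t)=\sum_ic_i(t-\gamma_i)_+\qquad\text{for all }t\ge0 .
\]
The inequality $S\Delta-G\le S^2\Delta_+^2/(4G)$, valid for $G>0$ and $S\ge0$, shows that
\begin{equation}\label{psi}
\psi(S)\le D_kS^2/2\qquad\text{for all }S\ge0 .
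\end{equation}
The image under $\mathcal K$ of the ramp $(t-\gamma)_+$ is zero for $t\le\gamma$. For $t>\gamma$ and $\omega=\gamma/t$, it is
\begin{equation}\label{ramp}
t\Big[1-\omega-\int_\omega^1(3+2\ln\sigma)(\sigma-\omega)\,d\sigma\Big]=t\,\omega^2\ln(1/\omega).
\end{equation}
Indeed, the bracket and $\omega^2\ln(1/\omega)$ both have value $0$ and slope $-1$ at $\omega=1$, and both have second derivative $-3-2\ln\omega$.

Put $\lambda=e^{-1/3}$. We claim that
\begin{equation}\label{tangent}
\omega^2\ln(1/\omega)\le\frac\lambda3(2\lambda-\omega)\qquad\text{for all }\omega>0 .
\end{equation}
With $\omega=\lambda w$, this is equivalent to $3w^2\ln w-w^2-w+2\ge0$. Since $\ln w\ge1-1/w$, the left hand side is at least $2(w-1)^2$, which proves the claim.

Using \eqref{ramp}, \eqref{tangent} and \eqref{psi} in this order, we find
\[
\big(\mathcal K[\psi(4\,\cdot)]\big)(t)\le\frac\lambda3\sum_ic_i(2\lambda t-\gamma_i)_+
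=\frac\lambda3\,\psi(8\lambda t)\le\frac{32\lambda^3}{3}D_kt^2 .
\]
Together with \eqref{K} and \eqref{pert}, this proves \eqref{brake}. The bound on $u_k=a_k-f_k(v_k)$ follows from \eqref{brake} and (B).

{\bf (D)} Let $t\ge t_0$, so that $\tau=T$. Put $\rho_j=r_{j-1}+(z_j-\delta_j)/(3T)$. Then
\[
v_j+\theta\nu_j=\sat\rho_j,\qquad v_j+\theta s_j=\rho_j+\frac{\delta_j-\eta_j}{3T}>\rho_j .
\]
The command $r_j$ is the smaller of these two numbers, and so
\begin{equation}\label{rr}
\min\{\rho_j,\vu\}\le r_j\le\max\{\rho_j,\vl\}.
\end{equation}
Define
\[
P_j\df\tilde y_j+3T\dot{\tilde y}_j+T^2\ddot{\tilde y}_j=\tilde y_j+3T(r_j-r_0).
\]
We have $P_0=0$ and $\tilde y_j+3T(\rho_j-r_0)=P_{j-1}$. Thus \eqref{rr} and \eqref{margin} give
\[
\min\{P_{j-1},\,\tilde y_j+3T\mu\}\le P_j\le\max\{P_{j-1},\,\tilde y_j-3T\mu\}.
\]
With $M\df\max_{j\le k}|\tilde y_j|$, induction on $j$ yields
\begin{equation}\label{P}
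|P_j|\le(M-3T\mu)_+,\qquad j\le k .
\end{equation}

Let $T_1=(3-\sqrt5)T/2$ and $T_2=(3+\sqrt5)T/2$, so that $T_1+T_2=3T$, $T_1T_2=T^2$ and $T_1<T/2$. The functions $h_j=\tilde y_j+T_1\dot{\tilde y}_j$ satisfy $h_j+T_2\dot h_j=P_j$. Put $N=\max_{j\le k}|h_j|$. By (F1) and \eqref{P},
\begin{equation}\label{MN}
T_1\dot M\le N-M,\qquad T_2\dot N\le(M-3T\mu)_+-N .
\end{equation}
All speeds lie in $I$, so $M(t_0)\le E_k+Vt_0$ and $N(t_0)\le E_k+Vt_0+VT_1$. Consider the pair
\[
\bar M(t)=E_k+2Vt_0-\mu(t-t_0),\qquad \bar N(t)=\bar M(t)-\mu T_1 .
\]
Condition \eqref{margin} forces $\mu\le V/2$. Since also $t_0\ge T>2T_1$, this pair dominates $(M,N)$ at $t_0$, and $\bar M(t_0)>3T\mu$. It satisfies \eqref{MN} with equality up to the time $t'$ at which $\bar M=3T\mu$, and
\[
t'\le t_0+(E_k+2Vt_0)/\mu\le t_k .
\]
By (F2), $M(t')\le3T\mu$ and $N(t')\le3T\mu$. A second application of (F2), with the constant pair $(3T\mu,3T\mu)$, extends these bounds to all $t\ge t'$.

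Now \eqref{P} gives $P_j=0$ for $j\le k$ and $t\ge t_k$. The identity $P_{j-1}-P_j=0$ is equation \eqref{dec} for link $j$, which is exponentially stable. Moreover, for $t\ge t_k$ we have $T_1\dot M\le N-M$ and $T_2\dot N\le-N$. The pair $(4T\mu,3T\mu)\,e^{-(t-t_k)/(3T)}$ satisfies the reverse inequalities, because $4T_1<3T$ and $T_2<3T$. A last application of (F2), together with $4T\mu\le2VT$, gives \eqref{decay}.
\end{IEEEproof}

The clock is needed only if some link is closing quickly at the start. In particular it can be dropped when all agents start with the same speed, as they do in \cite[(2b)]{SMBJ}.

\begin{cor}\label{c:ti}
Let Assumption~\ref{a:lead} hold. Suppose that at some time in $[0,T]$ all speeds lie in $I$, as they have since time $0$, and that $g_k\ge0$ and $g_k+Tz_k^v\ge0$ for all $k$. If \eqref{law} is applied with $\tau\equiv T$ from then on, the subsequent motion is collision free, with $v_k\in I$ and $|a_k|\le W$, and part (D) of Theorem~\ref{main} holds.
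\end{cor}

\begin{IEEEproof}
Apply (F2) to \eqref{cone} with $\dot\tau=0$, comparing with the zero solution. This gives $g_k\ge0$. The proofs of (B) and (D) then apply unchanged.
\end{IEEEproof}

\begin{rem}
The proof of (A) works for any initial speeds and any leader with locally bounded acceleration. If the saturation is removed from \eqref{nu}, then $s_k-\nu_k=(\delta_k-\eta_k)/T^2>0$ for $t\ge T$, so \eqref{dec} holds from time $T$ on. Collision avoidance, velocity matching and convergence of the spacings then hold for every such leader. Thus the restrictions on the leader in Theorem~\ref{main} come only from the limits on speed and acceleration.
\end{rem}

\subsection{Comparison with Centralized Control}

The lower bounds below concern motions. They therefore apply to every controller, including one that knows all the states and the future of the leader.

\begin{prop}\label{p:opt}
Let Assumptions~\ref{a:init} and~\ref{a:lead} hold, and let $B\ge0$.

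\noindent{\bf (i)} If a collision free motion has $a_j\le W$ for all $j$ and $a_k\ge-B$, then $B\ge D_k-W$. Hence \eqref{law} guarantees $a_k\ge-4B-14W$.

\noindent{\bf (ii)} Suppose that for every leader satisfying \eqref{margin} for some $\mu>0$ there is a motion as in (i), with the same $B$, for which $v_k-v_0\to0$. Then $B\ge W$. Hence \eqref{law} guarantees $a_k\ge-18B$.

\noindent{\bf (iii)} For every $\mu\in(0,V/2]$ there is a leader satisfying \eqref{margin} at all times, behind which every motion with speeds in $I$ has
\[
\max_{j\le k}|\tilde y_j(t)|\ge E_k-V\theta-\mu t .
\]

\noindent{\bf (iv)} There is no constant $C$ such that all admissible data allow a collision free motion with $-\frac65D_k-CW\le a_k\le CW$ for all $k\ge1$.
\end{prop}

\begin{IEEEproof}
(i) Let $j<k$, $G=x_j(0)-x_k(0)$ and $\Delta=v_k(0)-v_j(0)$. Then
\[
0\le x_j(t)-x_k(t)\le G-\Delta t+(W+B)t^2/2 .
\]
If $\Delta>0$, the choice $t=2G/\Delta$ gives $W+B\ge\Delta^2/(2G)$. So $W+B\ge D_k$, and the second claim follows from \eqref{brake}.

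(ii) Let $r_0$ equal $\vu-\mu$ on intervals of lengths $1,2,3,\dots$, separated by unit intervals on which it equals $\vl+\mu$. Fix $s\in(0,1]$. The drop of $v_0$ during the first $s$ time units of these unit intervals tends to $(V-2\mu)(1-e^{-s/\theta})$. The drop of $v_k$ has the same limit, and it is at most $Bs$. Dividing by $s$ and letting $s$ and $\mu$ tend to zero gives $B\ge W$.

(iii) Choose $j\le k$ with $|\tilde y_j(0)|=E_k$. If $\tilde y_j(0)\ge0$, take $r_0\equiv\vl+\mu$. Then $\dot{\tilde y}_j\ge\vl-v_0\ge-\mu-Ve^{-t/\theta}$, and integration gives the claim. Otherwise take $r_0\equiv\vu-\mu$ and argue symmetrically.

(iv) Take $n=2$, $I=[0,2]$ and a leader that stays at rest. Let initially $(x_0,x_1,x_2)=(0,-\frac12,-\frac23)$ and $(v_0,v_1,v_2)=(0,1,2)$. Then $D_1=1$ and $D_2=3$. Let $\theta\to\infty$, so that $W\to0$. The assumed motion has $x_1(\frac1{12})\le-\frac5{12}+O(W)$ and $x_1(\frac{11}{12})\le0$. Since $x_1(t)+(\frac65+CW)t^2/2$ is convex,
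\[
x_1(\tfrac38)\le-\tfrac{13}{20}\cdot\tfrac5{12}+\tfrac35\cdot\tfrac7{24}\cdot\tfrac{13}{24}+O(W)=-\tfrac{169}{960}+O(W).
\]
On the other hand,
\[
x_2(\tfrac38)\ge-\tfrac23+\tfrac34-\tfrac95\cdot\tfrac9{64}-O(W)=-\tfrac{163}{960}-O(W).
\]
For small $W$ this contradicts $x_2\le x_1$.
\end{IEEEproof}

\begin{rem}
Let $0<\epsilon\le2VT$. By \eqref{decay}, the first $k$ agents stay within $\epsilon$ of their places after time $(E_k+3Vt_0)/\mu+3T\ln(2VT/\epsilon)$. By (iii), no controller that respects the speed limits can guarantee this before time $(E_k-V\theta-\epsilon)/\mu$ for all leaders satisfying \eqref{margin}. The difference between these two times does not depend on $k$, on $n$ or on the initial state.
\end{rem}

\subsection{The Cost of Exact Decoupling}

The law \eqref{law} lets the links interact during the transient. We now show that this is necessary. Call a controller \emph{exactly decoupling} if, behind a given leader of constant speed, each function $z_k(\cdot)$ is determined by $(z_k(0),z_k^v(0))$, and the initial value $(\delta_k,0)$ gives $z_k\equiv\delta_k$. The controller may be dynamic, and may depend on $k$, $n$ and time. The law \eqref{old} with smooth potentials is exactly decoupling when the $f_k$ are affine, since $f_{k-1}(v_{k-1})-f_{k-1}(v_k)$ is then a function of $z_k^v$.

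\begin{prop}\label{p:dec}
Let $n$ be even, let $D>0$, and let the leader move at speed $(\vl+\vu)/2$. For every exactly decoupling controller there is an initial state, satisfying Assumption~\ref{a:init} and $\max_kD_k\le D$, from which either the motion is not collision free or
\[
\operatorname*{ess\,sup}_{t\ge0}|a_n(t)|\ge nD/4 .
\]
\end{prop}

\begin{IEEEproof}
Put $\Delta=V/n$. We compare two initial states. In both, the even links have $z_k^v=0$ and $g_k=V^2/(2D)$. The odd links have $z_k^v=-\Delta$ and $g_k=\Delta^2/(2D)$ in the first state, and $(z_k,z_k^v)=(\delta_k,0)$ in the second. All initial speeds lie in $I$. Two agents are separated either by a single odd link or by a stretch that contains an even link. Hence $D_k\le D$ for all $k$ in both states.

Let $t_*=\Delta/D$, and define the weighted mean
\[
\langle w\rangle=\frac2{t_*^2}\int_0^{t_*}(t_*-t)w(t)\,dt .
\]
If the first motion is collision free, each of its odd links satisfies
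\[
0\le g_k(t_*)=\tfrac12t_*^2\big(\langle\ddot z_k\rangle-D\big).
\]
In the second motion the odd links have $\ddot z_k=0$. The even links behave identically in the two motions. Since $a_n=-\sum_k\ddot z_k$, the two values of $\langle a_n\rangle$ differ by at least $nD/2$. So one of them has modulus at least $nD/4$.
\end{IEEEproof}

From the same initial states, Theorem~\ref{main} gives $|a_k|\le4D+10W$ for all $k$. For the law \eqref{old} one takes $\eta_k=0$. Collisions are then excluded by \cite[Theorem~IV.1]{SMBJ}, so it is the bound $nD/4$ that applies.

\section{A Start-Up Message and Communication Delays}\label{s:plan}

\subsection{Meeting Prescribed Braking Limits}

Suppose that agent $k$ knows its own braking limit $B_k\ge0$. We call $(B_1,\dots,B_n)$ \emph{feasible} if some collision free motion from the given initial state has $a_0\le W$ and $-B_k\le a_k\le W$ for all $k\ge1$. Feasible limits can be met without a multiplicative loss if each agent also sends its follower one planned trajectory at $t=0$. This message is a function, and its description may grow with $k$.

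Let $J=[0,\theta/2]$, $\ell_k(s)=x_k(0)+sv_k(0)$ and $b_k=B_k+W$. Put $p_0=\ell_0$. For $k\ge1$, let $p_k$ be the largest function on $J$ such that
\begin{equation}\label{plan}
p_k\le\min\{\ell_k,p_{k-1}\},\qquad p_k(s)+b_ks^2/2\ \text{ is convex}.
\end{equation}
Agent $k-1$ sends $p_{k-1}-\ell_{k-1}$. Agent $k$ knows $\ell_{k-1}(s)-\ell_k(s)=g_k(0)+sz_k^v(0)$, and \eqref{plan} commutes with the subtraction of affine functions. So it can compute $p_k-\ell_k$ and $p_{k-1}-p_k$. With $\chi(t)=t-t^2/(2\theta)$, it applies
\begin{equation}\label{law2}
u_k=-f_k(v_k)+a_{k-1}-\frac{d^2}{dt^2}\big[(p_{k-1}-p_k)(\chi(t))\big],\qquad 0\le t<\theta .
\end{equation}
For $t\ge\theta$ it applies \eqref{law} with $\tau\equiv T$.

\begin{theorem}\label{t:plan}
Let Assumptions~\ref{a:init} and~\ref{a:lead} hold, and let $(B_1,\dots,B_n)$ be feasible. Then the controller above produces a collision free motion with $v_k\in I$ and
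\[
-B_k-3W\le a_k\le2W .
\]
For $t\ge\theta$ one has $|a_k|\le W$, and part (D) of Theorem~\ref{main} holds.
\end{theorem}

\begin{IEEEproof}
Let $\hat x_k(s)$ be the coordinate $x_k(s)$ in a motion that shows feasibility, minus $Ws^2/2$. Then $\hat x_k\le\ell_k$. For $k\ge1$ we also have $\hat x_k\le\hat x_{k-1}$, and $\hat x_k+b_ks^2/2$ is convex. We prove by induction that $p_k$ is concave, that $\hat x_k\le p_k\le\ell_k$, and that the slopes of $p_k$ lie in $I$. This is clear for $k=0$.

Let $k\ge1$ and $m_k=\min\{\ell_k,p_{k-1}\}$. This function is concave, with slopes in $I$. Since $\hat x_k$ satisfies \eqref{plan}, we have $\hat x_k\le p_k\le\ell_k$. In particular $p_k(0)=x_k(0)$ and $p_k'(0)=v_k(0)$.

The function $p_k+b_ks^2/2$ is the convex envelope of $m_k+b_ks^2/2$. So $p_k$ is continuous, it equals $m_k$ at the ends of $J$, and it is a concave parabola near each point where $p_k<m_k$. At an interior point where $p_k=m_k$, a line that supports $m_k$ from above also supports $p_k$ from above. Thus $p_k$ has a local upper supporting line at every interior point, and is therefore concave. At the right end of $J$, the slope of $p_k$ is at least that of $m_k$, hence at least $\vl$. By concavity all its slopes lie in $[\vl,v_k(0)]$. This completes the induction. Concavity and \eqref{plan} also show that $p_k'$ is Lipschitz, with $-b_k\le p_k''\le0$.

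The plans match the initial positions and speeds. So \eqref{law2} gives $g_k(t)=(p_{k-1}-p_k)(\chi(t))\ge0$ on $[0,\theta]$, and
\begin{equation}\label{vplan}
v_k(t)=v_0(t)+(1-t/\theta)\big(p_k'(\chi(t))-v_0(0)\big).
\end{equation}
By Assumption~\ref{a:lead}, $v_0(t)=e^{-t/\theta}v_0(0)+(1-e^{-t/\theta})\bar r$ for some $\bar r\in I$. Since $0\le1-t/\theta\le e^{-t/\theta}$, formula \eqref{vplan} expresses $v_k(t)$ as a convex combination of $v_0(0)$, $\bar r$ and $p_k'(\chi(t))$. Hence $v_k(t)\in I$. Differentiating \eqref{vplan} gives
\[
a_k=a_0-\frac{p_k'(\chi)-v_0(0)}{\theta}+(1-t/\theta)^2p_k''(\chi)\in[-b_k-2W,\,2W].
\]
At $t=\theta$ all speeds are equal and all $g_k$ are nonnegative. Corollary~\ref{c:ti} gives the remaining claims.
\end{IEEEproof}

\subsection{Constant Communication Delays}

The delay compensation of \cite[Section~V]{SMBJ} carries over to \eqref{law}. Let link $k$ have a known constant delay $d_k$, and put $\zeta_0=0$ and $\zeta_k=d_1+\dots+d_k$. Agent $k$ starts its clock at time $\zeta_k$, when the first message arrives. It uses $u_{k-1}(t-d_k)$ and regulates the delayed gap $y_{k-1}(t-d_k)-y_k(t)$.

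The shifted trajectories $y_k(t+\zeta_k)$ then satisfy the closed loop equations without delay. Theorem~\ref{main} applies to them, provided that the states at the activation times $\zeta_k$ satisfy Assumption~\ref{a:init}. If $\vl\ge0$, the physical gap of link $k$ is at least the regulated gap for all $t\ge\zeta_k$. Nothing is claimed for a link before it is activated.

\section{An Example and Further Considerations}

Consider road vehicles whose initial speeds alternate between $30$ and $31$~m/s, with the leader at $30$~m/s and all free gaps $g_k(0)$ equal to $2$~m. The functions $f_k$ may be any models of rolling resistance and quadratic drag. Here $D_k\le0.25$~m/s$^2$. With $I=[29,32]$~m/s and $\theta=15$~s we have $W=0.2$~m/s$^2$. For every leader satisfying Assumption~\ref{a:lead}, the bound \eqref{brake} keeps all decelerations below $3$~m/s$^2$, whatever the number of vehicles.

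For comparison, the stopping distance test with a common braking limit $B$ and no reaction time requires $v_k^2-v_{k-1}^2\le2Bg_k$. It accepts this initial state only if $B\ge15.25$~m/s$^2$, because it allows every predecessor to make an emergency stop. Conversely, let a state with nonnegative speeds pass the test. Summing over the links and using $(v_k-v_j)^2\le v_k^2-v_j^2$ for $v_k\ge v_j$ gives $D_k\le B$.

The example also shows the trade-off in the choice of $\theta$. A small $W$ requires a narrow band or a large $\theta$. It restricts the admissible leaders, and a large $\theta$ lowers the convergence rate in \eqref{decay}.

\section{Conclusions}

For strings on a line with known models, the predecessor's control action and a common clock suffice to bring the braking of every agent within a factor of four of its unavoidable value, up to an additive multiple of the acceleration limit. Under the stated conditions on the leader, the same law respects the speed limits and establishes the formation in nearly optimal time. Exact decoupling at all times loses a factor proportional to the length of the string. The best coefficient of $D_k$ in a bound of the form \eqref{brake} lies between $6/5$ and $32/(3e)$, and we have not determined it. The effect of model errors and measurement noise also remains to be studied.

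\end{document}
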